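\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\calC}{\mathcal C}
\newcommand{\calE}{\mathcal E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\calK}{\mathcal K}
\newcommand{\calN}{\mathcal N}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\calW}{\mathcal W}
\newcommand{\calZ}{\mathcal Z}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

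\title{On the number of eigenvalues of convex processes\\ in non-pointed cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eising and Camlibel gave conditions under which a convex process has a nonnegative eigenvalue with an eigenvector in a weakly invariant cone, outside the lineality space of that cone. We ask how many such eigenvalues there can be. For every closed convex cone in $\R^n$ with nonempty interior, other than $\R^n$ and the half-spaces, we construct polyhedral processes that satisfy their conditions, are given by $m$ inequalities, and have $\Omega(m^{\lceil n/2\rceil})$ isolated eigenvalues of this kind. We prove that this order is optimal when the cone is an intersection of two half-spaces. Without polyhedrality, every nonempty compact set of nonnegative numbers occurs. Moreover, for $n\geq2$, any two closed sets that cover the real line are the spectra of a closed convex process and its dual.
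\end{abstract}

\section{Introduction}

Spectral tests for controllability and stabilizability of convex processes rest on theorems that place an eigenvector in a weakly invariant cone $\calK$ (see \cite{AFO,KC,ECgeo}). The classical versions require $\calK$ to be pointed. Eising and Camlibel \cite{EC} allowed $\calK$ to contain lines. Under their hypotheses, and if $\calK$ is not a subspace, the nonnegative eigenvalues of $H$ with an eigenvector in $\calK\setminus\lin(\calK)$ form a nonempty compact set $\Sigma(H,\calK)$. They also considered finiteness of spectra, and proved that the spectra of $H$ and of its dual cover $\R$ unless the graph of $H$ is an $n$-dimensional subspace. These results leave open how large a finite spectrum can be, and whether the spectra have any further structure.

Our main result, Theorem~\ref{thm:lower}, is a lower bound. Let $k=\lceil n/2\rceil$ and let $\calK\subseteq\R^n$ be any closed convex cone with nonempty interior, other than $\R^n$ or a half-space. For every integer $q\geq2$ we construct a polyhedral process $H$ that satisfies the hypotheses of \cite{EC}, whose graph has at most $k(q+3)+1$ facets, and for which $\Sigma(H,\calK)$ consists of exactly $q^k$ points. Theorem~\ref{thm:sharp} gives an upper bound of the same order when $\lin(\calK)$ has codimension two, and also when $\calK$ is polyhedral, $n$ is odd and the codimension is three. For other cones we do not prove a matching bound. Thus a half-space always yields a single interval of eigenvalues, while for an intersection of two half-spaces and a graph with $m$ facets the maximal number of components is $\Theta(m^{\lceil n/2\rceil})$. Every two further dimensions of $\lin(\calK)$ multiply the count by a factor of order $m$, although our processes act on $\lin(\calK)$ simply as $-I$. For closed processes that need not be polyhedral we solve two inverse problems. For the same cones, $\Sigma(H,\calK)$ can be any nonempty compact subset of $\R_+$ (Theorem~\ref{thm:compact}). For $n\geq 2$, any two closed sets covering $\R$ are the spectra of a process and its dual (Theorem~\ref{thm:pairs}). So these conclusions of \cite{EC} cannot be strengthened.

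Earlier work on the spectrum of a convex process concerns its general properties \cite{Seeger}, its largest element \cite{Leizarowitz}, its dependence on the process \cite{LS}, and inner estimates near special eigenvalues \cite{ACG}. We know of no earlier bounds on the number of its components in terms of the number of facets. The closest results that we know treat other eigenvalue problems. Lemmens and Nussbaum \cite{LN} proved that a continuous order-preserving homogeneous map on a pointed polyhedral cone with $f$ faces has at most $f-1$ eigenvalues, and that this is sharp. By Theorem~\ref{thm:lower}, no bound in terms of the cone alone holds for convex processes. Sergeev \cite{Sergeev} realized every finite union of compact intervals as the spectrum of a max-plus pencil.

Our construction draws on the theory of polytopes with large planar projections \cite{Murty,AZ}. In particular, Amenta and Ziegler \cite{AZ} showed that a projection of a $d$-polytope with $m$ facets can have $\Theta(m^{\lfloor d/2\rfloor})$ vertices. We use a polytope of this kind, built by repeated folding as in \cite{BN,Yarotsky}. Two further properties are needed here. The polytope must touch a quadric exactly, so that the eigenvalues are isolated. In addition, one of its coordinates must be absorbed by that quadric, which raises the exponent from $\lfloor n/2\rfloor$ to the optimal $\lceil n/2\rceil$. Our upper bounds rest on McMullen's upper bound theorem \cite{McMullen}.

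Section~\ref{sec:prelim} fixes notation and states the results that we use. Section~\ref{sec:main} contains the bounds for polyhedral processes, and Section~\ref{sec:inverse} treats the inverse problems.

\section{Preliminaries}\label{sec:prelim}

For a convex cone $\calC$ we write $\lin(\calC)=\calC\cap-\calC$ and $\Lin(\calC)=\calC-\calC$. The symbols $\ri$ and $\cone$ stand for relative interior and conic hull, and $\R_+=[0,\infty)$. By a component of a set we mean a connected component.

A \emph{convex process} is a map $H:\R^n\rightrightarrows\R^n$ whose graph $\gr(H)=\{(x,y)\mid y\in H(x)\}$ is a convex cone. It is \emph{closed} or \emph{polyhedral} if its graph is. The \emph{facets} of a polyhedral process are those of its graph. A process described by $m$ linear inequalities and any number of linear equations has at most $m$ facets. The minimal and maximal linear processes $L_-$ and $L_+$ of $H$ have graphs $\lin(\gr(H))$ and $\Lin(\gr(H))$. The number
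\[
r(H):=\dim\gr(L_+)-\dim\gr(L_-)
\]
vanishes exactly when $H$ is linear. The \emph{dual} $H^-$ is defined by letting $\eta\in H^-(\xi)$ if $\langle\eta,x\rangle\geq\langle\xi,y\rangle$ for all $(x,y)\in\gr(H)$.

The \emph{spectrum} $\sigma(H)$ is the set of \emph{eigenvalues} of $H$, that is, of real $\lambda$ such that $\lambda x\in H(x)$ for some \emph{eigenvector} $x\neq0$. With
\[
\calE_\lambda:=\{(x,\lambda x)\mid x\in\R^n\},
\]
we have $\lambda\in\sigma(H)$ if and only if $\calE_\lambda\cap\gr(H)\neq\{0\}$.

Throughout, $\calK\subseteq\R^n$ is a closed convex cone with nonempty interior, and
\[
p(\calK):=n-\dim\lin(\calK).
\]
So $p(\calK)=0$ for $\R^n$, $p(\calK)=1$ for a half-space, and $p(\calK)=2$ exactly when $\calK$ is the intersection of two half-spaces with independent normals. The cone $\calK$ is \emph{weakly $H$ invariant} if $H(x)$ meets $\calK$ for each $x\in\calK$, and the same term is used for subspaces. We call the pair $(H,\calK)$ \emph{admissible} if it satisfies the hypotheses of \cite[Thm.~3.7]{EC}: $H$ is a closed convex process, $\calK$ is weakly $H$ invariant, and
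\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $H(0)\cap\calK$ is a subspace,
\item\label{A2} $\lin(\calK)$ is weakly $L_-$ invariant,
\item\label{A3} $\lin(\calK)\subseteq(L_--\lambda I)\lin(\calK)$ for every $\lambda\geq0$.
\end{enumerate}
Conditions \ref{A2} and \ref{A3} hold whenever $-x\in H(x)$ for all $x\in\lin(\calK)$. Our object of study is
\[
\Sigma(H,\calK):=\{\lambda\geq0\mid\lambda x\in H(x)\text{ for some }x\in\calK\setminus\lin(\calK)\}.
\]
Put $\calW=\lin(\calK)$ and $\calK_0=\calK\cap\calW^\perp$, so that $\calK=\calK_0\oplus\calW$ with $\calK_0$ pointed. As in \cite{EC}, define
\[
\gr(H_\calK):=\gr(H)\cap(\calK\times\calK),\qquad
\gr(H_{\calK,\calW}):=\big(\gr(H_\calK)+(\{0\}\times\calW)\big)\cap(\calK_0\times\calK_0).
\]

\begin{proposition}[{\cite[Lem.~3.1, Thms.~3.2, 3.6 and 3.7]{EC}}]\label{prop:EC}
Let $H$ be a closed convex process on $\R^n$.
\begin{enumerate}[label=\roman*.]
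\item The sets $\sigma(H)$ and $\sigma(H^-)$ are closed. Their union is $\R$ unless $\gr(H)$ is an $n$-dimensional subspace.
\item If $(H,\calK)$ is admissible, then $\Sigma(H,\calK)=\sigma(H_{\calK,\calW})\cap\R_+$. This set is compact, and it is nonempty if $\calK\neq\lin(\calK)$.
\end{enumerate}
\end{proposition}

If $p(\calK)=1$, then $\calK_0$ is a ray $\R_+e$, and $\sigma(H_{\calK,\calW})=\{\lambda\mid\lambda e\in H_{\calK,\calW}(e)\}$ is convex. For an admissible pair, $\Sigma(H,\calK)$ is then an interval. We will therefore concentrate on $p(\calK)\geq2$.

We also need a count of faces.

\begin{lemma}\label{lem:faces}
Let $H$ be a polyhedral process with at most $m$ facets and $r(H)\leq2k+2$, where $k$ is an integer with $1\leq k\leq m$. Then $\gr(H)$ has at most $4(11m/k)^k+1$ nonempty faces.
\end{lemma}

\begin{proof}
We may assume $r(H)\geq2$. Modulo its lineality space, $\gr(H)$ is the cone over a polytope of dimension $d\leq2k+1$ with $m'\leq m$ facets. By the upper bound theorem \cite{McMullen}, this polytope has no more faces than the polar of a cyclic $d$-polytope with $m'$ vertices. That polar is simple, and its number of vertices is
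\[
\binom{m'-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{m'-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}\leq2\Big(\frac{\mathrm{e}m}{k}\Big)^k.
\]
Each vertex lies in $2^d\leq2\cdot4^k$ faces. Since $4\mathrm e<11$, the claim follows after adding the face $\lin(\gr(H))$.
\end{proof}

\section{Main results}\label{sec:main}

We start with an upper bound for arbitrary polyhedral processes, which sets the target for the construction. Besides $\sigma(H)$, it covers the set
\[
\Lambda(H):=\{\lambda\in\R\mid\calE_\lambda\cap\gr(H)\not\subseteq\gr(L_-)\}.
\]

\begin{proposition}\label{prop:upper}
Let $H$ be a polyhedral process on $\R^n$ with at most $m$ facets and $r(H)\leq2k+2$, where $k$ is an integer with $1\leq k\leq m$. Then each of $\sigma(H)$ and $\Lambda(H)$ has at most $5n(11m/k)^k$ components.
\end{proposition}

\begin{proof}
Write $\calC=\gr(H)$ and $\calF_0=\lin(\calC)$. For a nonempty face $\calF$ of $\calC$, the map $(x,y)\mapsto y-\lambda x$ from $\Lin(\calF)$ to $\R^n$ has kernel $\calE_\lambda\cap\Lin(\calF)$. Its minors are polynomials in $\lambda$ of degree at most $n$, so its rank is below its maximal value for at most $n$ values of $\lambda$. Let $Y$ be the set of these values over all faces, and let $J$ be a component of $\R\setminus Y$. On $J$, the orthogonal projector $P_\calF(\lambda)$ onto $\calE_\lambda\cap\Lin(\calF)$ has constant rank and is continuous. We claim that $\Lambda(H)\cap J$ is open and closed in $J$.

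Let $\lambda_0\in\Lambda(H)\cap J$ and take $z\in(\calE_{\lambda_0}\cap\calC)\setminus\calF_0$. Then $z\in\ri(\calF)$ for a face $\calF\neq\calF_0$. For $\lambda$ near $\lambda_0$, the point $P_\calF(\lambda)z$ lies in $\calE_\lambda\cap\ri(\calF)$, and hence outside $\calF_0$. This proves openness.

Next, let $\lambda_i\in\Lambda(H)\cap J$ tend to $\lambda_0\in J$ and take $z_i\in(\calE_{\lambda_i}\cap\calC)\setminus\calF_0$. After subtracting $P_{\calF_0}(\lambda_i)z_i$ and rescaling, we may assume that $P_{\calF_0}(\lambda_i)z_i=0$ and $|z_i|=1$. A limit point $z$ is a unit vector in $\calE_{\lambda_0}\cap\calC$ with $P_{\calF_0}(\lambda_0)z=0$. Thus $z\notin\calF_0$ and $\lambda_0\in\Lambda(H)$, which proves the claim.

Consequently, $\Lambda(H)$ either contains $J$ or misses it. The same holds for $\sigma(H)=\Lambda(H)\cup\sigma(L_-)$, because $P_{\calF_0}$ has constant rank on $J$. Each set therefore has at most $|Y|+1$ components. By Lemma~\ref{lem:faces}, $|Y|+1\leq4n(11m/k)^k+n+1\leq5n(11m/k)^k$.
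\end{proof}

We turn to lower bounds. The first step converts the points where a convex set meets the quadric $\gamma=\alpha\beta$ into eigenvalues, with eigenvectors in a prescribed cone.

\begin{lemma}\label{lem:embed}
Suppose that $p(\calK)\geq2$. Let $\calG$ be a compact convex set of points $(\alpha,\beta,\gamma,u)\in\R^3\times\R^{n-2}$, and let $\calZ$ be the set of its points with $\gamma=\alpha\beta$. Assume that
\begin{enumerate}[label=(\alph*)]
\item $\calZ$ has at least two points, and $\beta\geq0$ on $\calZ$,
\item $(\alpha-\alpha')(\beta-\beta')>0$ for any two distinct points of $\calZ$,
\item $\calZ$ is finite, or $u=0$ on $\calG$.
\end{enumerate}
Then there is a process $H$ such that $(H,\calK)$ is admissible, $H(0)=\{0\}$,
\[
\Sigma(H,\calK)=\beta(\calZ),\qquad\sigma(H)\subseteq\beta(\calZ)\cup\{-1\},
\]
and $\gr(H)$ is linearly isomorphic to $\cone(\{1\}\times\calG)\times\R^{n-2}$.
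\end{lemma}

\begin{proof}
Let $(a_\pm,b_\pm,a_\pm b_\pm,u_\pm)$ be the points of the compact set $\calZ$ at which $\beta$ is largest ($+$) and smallest ($-$). By (b), we have $a_-<a_+$, and every other point of $\calZ$ satisfies $a_-<\alpha<a_+$ and $\beta>b_-$. Subtracting an affine function of $\alpha$ from $u$, we may assume $u_\pm=0$.

We first choose coordinates. The pointed cone $\calK_0$ has dimension at least two. A two-dimensional subspace of $\calW^\perp$ through a point of $\ri(\calK_0)$ meets $\calK_0$ in the cone generated by two independent vectors $e_-$ and $e_+$. These lie on the boundary of $\calK$, and their combinations with two positive coefficients lie in its interior. Take nonzero linear functionals $\ell_\pm$ that are nonnegative on $\calK$ and satisfy $\ell_\pm(e_\mp)=0$. They are positive at $e_-+e_+$, so we may normalize them by $\ell_\pm(e_\pm)=1$. Their common kernel $\calN$ contains $\calW$ and is a complement of the span of $e_-$ and $e_+$. We use linear coordinates on $\R^n=\R\times\R\times\R^{n-2}$ in which $e_\pm=(1,a_\pm,0)$ and $\calN$ is the last factor.

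Let $A:\calN\to\calN$ equal $-I$ on $\calW$ and $b_-I$ on a complement of $\calW$ in $\calN$. For $\varepsilon>0$ define
\[
\gr(H):=\Big\{\big((\rho,\rho\alpha,\xi),\,(\rho\beta,\rho\gamma,A\xi+\varepsilon\rho u)\big)\ \Big|\ \rho\geq0,\ (\alpha,\beta,\gamma,u)\in\calG,\ \xi\in\R^{n-2}\Big\}.
\]
This is the image of the closed convex cone $\cone(\{1\}\times\calG)\times\R^{n-2}$ under an injective linear map. Clearly $H(0)=\{0\}$, and $H(x)=\{-x\}$ for $x\in\calW$. So \ref{A1}--\ref{A3} hold.

Note that $b_\pm e_\pm\in H(e_\pm)$. Write $x\in\calK$ as $\ell_-(x)e_-+\ell_+(x)e_++\xi$ with $\xi\in\calN$. As $\ell_\pm(x)\geq0$, the set $H(x)$ contains
\[
b_-\ell_-(x)e_-+b_+\ell_+(x)e_++A\xi=b_-x+(b_+-b_-)\ell_+(x)e_++(A-b_-I)\xi.
\]
The first two terms on the right lie in $\calK$, and the last lies in $\calW$. Hence $\calK$ is weakly $H$ invariant, and the pair is admissible.

Now consider an eigenvector $(\rho,\rho\alpha,\xi)$ with eigenvalue $\lambda$. If $\rho=0$, then $\lambda$ is an eigenvalue of $A$, so $\lambda\in\{-1,b_-\}$. If $\rho>0$, the first two coordinates give $\lambda=\beta$ and $\gamma=\alpha\beta$. Thus $\sigma(H)\subseteq\beta(\calZ)\cup\{-1\}$.

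Conversely, $b_\pm\in\Sigma(H,\calK)$. For any other point of $\calZ$, the vector
\[
\big(1,\ \alpha,\ \varepsilon(\beta I-A)^{-1}u\big)
\]
is an eigenvector for $\beta$ and does not lie in $\calW$. Since $(1,\alpha,0)$ is interior to $\calK$, assumption (c) allows us to choose $\varepsilon$ so that all these vectors lie in $\calK$.
\end{proof}

The second step is a polytope with few facets that touches a quadric many times. Fix integers $k\geq1$ and $q\geq2$. For $j=1,\dots,k$ consider the sawtooth function
\[
\varphi_j(t):=\dist(t,\,2q^{j-1}\Z),
\]
which folds $[0,q^j]$ onto $[0,q^{j-1}]$ in $q$ pieces. Put $\tau_0=\frac12$ and $w_0=\frac14$. Let $\calQ$ be the set of all $z=(\tau_1,w_1,\dots,\tau_k,w_k)\in\R^{2k}$ such that $w_k\leq q^{2k}$ and, for $j=1,\dots,k$,
\begin{gather}
0\leq\tau_j\leq q^j,\notag\\
w_j-2c\tau_j+c^2\ \geq\ w_{j-1}-2\varphi_j(c)\tau_{j-1}+\varphi_j(c)^2
\quad\text{for }c=0,\,q^{j-1},\,2q^{j-1},\dots,\,q^j.\label{eq:fold}
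\end{gather}
These are $k(q+3)+1$ linear inequalities. Those in \eqref{eq:fold} are modeled on Fitzpatrick's representation of a monotone set \cite{Fitzpatrick}: in the coordinates $\tau_j\pm\tau_{j-1}$, the graph of $\varphi_j$ is a staircase. We write $D_j:=w_j-\tau_j^2$ and $T:=\{\frac12,\frac32,\dots,q^k-\frac12\}$.

\begin{lemma}\label{lem:fold}
The set $\calQ$ is a polytope with the following properties.
\begin{enumerate}[label=\roman*.]
\item On $\calQ$ we have $0=D_0\leq D_1\leq\dots\leq D_k$.
\item The function $D_k$ vanishes at exactly $q^k$ points $z(t)$, $t\in T$, of $\calQ$. They are given by $\tau_k=t$, $\tau_{j-1}=\varphi_j(\tau_j)$ and $w_j=\tau_j^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:fold} can be rewritten as
\begin{equation}\label{eq:fold2}
D_j-D_{j-1}\geq(\tau_{j-1}-\varphi_j(c))^2-(\tau_j-c)^2.
\end{equation}
Fix $z\in\calQ$ and $j$, and put $h=q^{j-1}$, $s=\tau_{j-1}$ and $f=\varphi_j(\tau_j)\in[0,h]$. The number $\tau_j$ lies between two consecutive values of $c$. At one of them, $\varphi_j(c)=0$ and $|\tau_j-c|=f$. At the other, $\varphi_j(c)=h$ and $|\tau_j-c|=h-f$. The corresponding right-hand sides of \eqref{eq:fold2} are
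\[
(s-f)^2+2f(s-f)\qquad\text{and}\qquad(s-f)^2+2(h-f)(f-s).
\]
At least one of these is no smaller than $(s-f)^2$. Therefore
\begin{equation}\label{eq:gain}
D_j-D_{j-1}\geq\big(\tau_{j-1}-\varphi_j(\tau_j)\big)^2,
\end{equation}
which proves i. It also follows that $0\leq D_j\leq D_k\leq q^{2k}$, so $\calQ$ is bounded.

If $D_k=0$, then \eqref{eq:gain} gives $D_j=0$ and $\tau_{j-1}=\varphi_j(\tau_j)$ for all $j$. Since $\varphi_j(t)\equiv\pm t$ modulo $1$ and $\tau_0=\frac12$, we get $\tau_k\in T$. Conversely, start from $\tau_k=t\in T$ and apply the recursion in ii. Each $\tau_j$ then lies in $(\frac12+\Z)\cap[0,q^j]$, so the recursion ends at $\tau_0=\frac12$, as required. All $D_j$ vanish, and \eqref{eq:fold2} holds because $\varphi_j$ is $1$-Lipschitz. Hence $z(t)\in\calQ$.
\end{proof}

One could apply Lemma~\ref{lem:embed} with $(\alpha,\beta,\gamma)=(\tau_k,\tau_k,w_k)$ and store the other $2k-2$ coordinates in $u$. This requires $n\geq2k$. The inequality $D_{k-1}\leq D_k$ allows us to store one more coordinate in the difference $\beta-\alpha$, so that $n=2k-1$ suffices.

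\begin{theorem}\label{thm:lower}
Let $\calK\subseteq\R^n$ be a closed convex cone with nonempty interior and $p(\calK)\geq2$. Let $k=\lceil n/2\rceil$ and let $q\geq2$ be an integer. Then there is a polyhedral process $H$ with at most $k(q+3)+1$ facets such that
\begin{enumerate}[label=\roman*.]
\item $(H,\calK)$ is admissible, $H(0)=\{0\}$ and $r(H)\leq2k+1$,
\item $\Sigma(H,\calK)$ consists of exactly $q^k$ positive numbers, and $\sigma(H)\subseteq\Sigma(H,\calK)\cup\{-1\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $z\in\R^{2k}$ put
\[
\alpha=\tau_k-\tfrac12\tau_{k-1},\qquad\beta=\tau_k+\tfrac12\tau_{k-1},\qquad\gamma=w_k-\tfrac14w_{k-1}.
\]
Let $u\in\R^{n-2}$ list the coordinates of $z$ other than $\tau_k$, $w_k$ and $\tau_{k-1}$, followed by a zero if needed. There are none if $k=1$, and there are $2k-3\leq n-2$ if $k\geq2$. The affine map $z\mapsto(\alpha,\beta,\gamma,u)$ is injective. So the image $\calG$ of $\calQ$ is a polytope of dimension at most $2k$ with at most $k(q+3)+1$ facets.

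By Lemma~\ref{lem:fold}, on $\calQ$ we have
\[
\gamma-\alpha\beta=D_k-\tfrac14D_{k-1}\in\big[\tfrac34D_k,\,D_k\big].
\]
Hence $\calZ$ consists of the images of the points $z(t)$, $t\in T$. At $z(t)$ we have
\[
\alpha=t-\tfrac12\varphi_k(t),\qquad\beta=t+\tfrac12\varphi_k(t)>0.
\]
Both expressions increase strictly with $t$, since $\varphi_k$ is $1$-Lipschitz. Thus Lemma~\ref{lem:embed} applies, and $\beta(\calZ)$ has $q^k$ elements. The bounds on the number of facets and on $r(H)$ follow from the isomorphism in that lemma.
\end{proof}

\begin{example}
In $\R^3$ the construction gives $q^2$ positive eigenvalues with at most $2q+7$ facets. For $q=2$ they are $\frac34$, $\frac94$, $\frac{13}4$ and $\frac{15}4$. For $\calK=\R^2_+\times\R^3$ and $q=100$, a process with at most $310$ facets has exactly one million positive eigenvalues. Taking $q=2$ in dimension $n$ gives $2^{\lceil n/2\rceil}$ positive eigenvalues with at most $5\lceil n/2\rceil+1$ facets.
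\end{example}

We can now compare the bounds. Let $E(\calK,m)$ be the supremum of the number of components of $\Sigma(H,\calK)$ over all polyhedral processes $H$ with at most $m$ facets such that $(H,\calK)$ is admissible.

\begin{theorem}\label{thm:sharp}
Let $\calK\subseteq\R^n$ be a polyhedral cone with nonempty interior, $s$ facets and $p=p(\calK)\geq2$. Put $k=\lceil n/2\rceil$ and $\kappa=\lfloor(n+p-1)/2\rfloor$. For all $m\geq6k$,
\[
\Big(\frac m{4k}\Big)^k\leq E(\calK,m)\leq5n\Big(\frac{11(m+2s)}\kappa\Big)^\kappa,
\]
and the lower bound holds already for processes with finite spectrum. In particular, if $p=2$, or if $p=3$ and $n$ is odd, then $E(\calK,m)=\Theta(m^{\lceil n/2\rceil})$ as $m\to\infty$. If $p=2$, then in every dimension
\[
\Big(\frac m{4k}\Big)^k\leq E(\calK,m)\leq\Big(\frac{200\,m}k\Big)^k.
\]
\end{theorem}

\begin{proof}
The integer $q=\lfloor m/k\rfloor-4$ satisfies
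\begin{equation}\label{eq:q}
q\geq2,\qquad q\geq\frac m{4k},\qquad k(q+3)+1\leq m.
\end{equation}
So the lower bound follows from Theorem~\ref{thm:lower}.

For the upper bound, let $H$ have at most $m$ facets, with $(H,\calK)$ admissible. The cone $\calC=\gr(H_\calK)$ has at most $m+2s$ facets. Let $x\in\lin(\calK)$. By \ref{A2}, there is $y'\in\lin(\calK)$ with $(x,y')\in\gr(L_-)$, and then $(x,y')\in\lin(\calC)$. It follows that $\dim\lin(\calC)\geq n-p$, and therefore
\[
r(H_\calK)\leq2n-(n-p)\leq2\kappa+2.
\]
If also $(x,y)\in\calC$, then $y-y'\in H(0)\cap\calK$. By \ref{A1}, $(0,y-y')\in\lin(\calC)$, so $(x,y)\in\lin(\calC)$. Conversely, $(x,y)\in\lin(\calC)$ clearly implies $x\in\lin(\calK)$. Hence a point $(x,y)$ of $\calC$ lies in $\lin(\calC)$ if and only if $x\in\lin(\calK)$. This gives
\[
\Sigma(H,\calK)=\Lambda(H_\calK)\cap\R_+.
\]
Intersecting with $\R_+$ does not increase the number of components, so Proposition~\ref{prop:upper} yields the upper bound.

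In the two special cases we have $\kappa=k$. If $p=2$, then $s=2$, and the last estimate follows from $m+4\leq\frac53m$ and $5n\leq10k\leq10^k$.
\end{proof}

Theorem~\ref{thm:lower} also quantifies the cost of the reduction to a pointed cone used in \cite{EC}. Take $p(\calK)=2$ and the process $H$ of that theorem. Then $H_{\calK,\calW}$ is a polyhedral process on the plane $\calW^\perp$, and by Proposition~\ref{prop:EC} its spectrum has at least $q^k$ components. Proposition~\ref{prop:upper}, applied in dimension two, shows that it has at least $q^k/110$ facets. So the reduced process can need exponentially more inequalities than $H$.

The last result of this section concerns finite spectra, without reference to a cone. A linear map has at most $n$ eigenvalues, and Proposition~\ref{prop:upper} extends this bound to polyhedral processes. We show that for $n\geq\max(2,2k-1)$ the extension is sharp in $n$ and $m$ simultaneously, up to a factor depending only on $k$.

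\begin{theorem}\label{thm:linear}
Let $k\geq1$, $n\geq\max(2,2k-1)$ and $m\geq6k$. There is a polyhedral process $H$ on $\R^n$ with at most $m$ facets and $r(H)\leq2k+1$ whose spectrum is finite and has at least $\frac n{2k+1}\big(\frac m{4k}\big)^k$ elements.
\end{theorem}

\begin{proof}
Choose $q$ as in \eqref{eq:q}. The case $n=2k-1$ follows from Theorem~\ref{thm:lower} with $\calK=\R^n_+$. So let $n\geq2k$ and put $d=\lfloor n/2\rfloor-k+1$. Then $d\geq n/(2k+1)$ and $n-2d\geq2k-2$. Let
\[
g(\lambda)=\tfrac12q^k\big(1+C_d(\lambda-1)\big),
\]
where $C_d$ is the Chebyshev polynomial of the first kind of degree $d$. The polynomial $g$ takes each value in $T$ at exactly $d$ real points, all in $(0,2)$.

For $v=(v_0,\dots,v_{2d})$ and a polynomial $f=\sum_if_i\lambda^i$ of degree at most $2d$, write $v[f]=\sum_if_iv_i$. For $z\in\calQ$, let $u(z)\in\R^{n-2d}$ list the coordinates of $z$ other than $\tau_k$ and $w_k$, followed by a zero if needed. Let $\gr(H)$ consist of the pairs
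\[
x=(v_0,\dots,v_{2d-1},\xi),\qquad y=(v_1,\dots,v_{2d},\eta)
\]
for which
\[
\big(v[1],\,v[g],\,v[g^2],\,\xi+\eta\big)=\rho\,\big(1,\,\tau_k,\,w_k,\,u(z)\big)\quad\text{for some }\rho\geq0,\ z\in\calQ.
\]
This graph is the preimage of a copy of $\cone(\{1\}\times\calQ)$ under a linear map defined on a subspace. Hence $H$ has at most $m$ facets and $r(H)\leq2k+1$.

If $y=\lambda x$, then $v_i=\rho\lambda^i$ for all $i$. For $\rho=0$ we get $(1+\lambda)\xi=0$, so that $x=0$ or $\lambda=-1$. For $\rho>0$ we get $\tau_k=g(\lambda)$ and $D_k=0$, so that $g(\lambda)\in T$ by Lemma~\ref{lem:fold}. Conversely, if $g(\lambda)=t\in T$, then $v_i=\lambda^i$ and $\xi=u(z(t))/(1+\lambda)$ give an eigenvector. Thus $\sigma(H)\setminus\{-1\}$ has exactly $dq^k$ elements.
\end{proof}

\section{Prescribing the spectra}\label{sec:inverse}

We now drop polyhedrality and show that the properties of the spectra listed in Proposition~\ref{prop:EC} are the only ones. We treat its second part first.

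\begin{theorem}\label{thm:compact}
Let $\calK\subseteq\R^n$ be a closed convex cone with nonempty interior and $p(\calK)\geq2$. A set $S$ equals $\Sigma(H,\calK)$ for some admissible pair $(H,\calK)$ if and only if $S$ is a nonempty compact subset of $\R_+$.
\end{theorem}

\begin{proof}
Necessity is part of Proposition~\ref{prop:EC}. If $S=\{s\}$, let $H$ be the linear map equal to $sI$ on $\calW^\perp$ and to $-I$ on $\calW$. Otherwise, let $\calG$ be the convex hull of the points $(s,s,s^2,0)$, $s\in S$. Since $s\mapsto s^2$ is strictly convex, $\calZ$ consists of exactly these points. Now apply Lemma~\ref{lem:embed}.
\end{proof}

Without \ref{A1} even closedness is lost, and this can happen while $H(0)\subseteq\lin(\calK)$.

\begin{example}
Let $S\subseteq\R_+$ be the union of nonempty compact sets $S_1\subseteq S_2\subseteq\cdots$, and suppose that $S$ has a least element $a$ and a greatest element $b>a$. One such set consists of the rational numbers in $[0,1]$. Let $\calG\subseteq\R^3$ be the closed convex hull of
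\[
X=\bigcup_{j\geq1}\{(s,s^2,u)\mid s\in S_j,\ u\geq j\}.
\]
We claim that $(s_0,s_0^2,u_0)\in\calG$ implies $s_0\in S$. Otherwise, take an integer $j>u_0$ and put $\delta=\dist(s_0,S_j)>0$. The affine function
\[
(\tau,w,u)\mapsto u+j\delta^{-2}(w-2s_0\tau+s_0^2)
\]
is at least $j$ on $X$, and hence on $\calG$. But its value at $(s_0,s_0^2,u_0)$ is $u_0$, a contradiction.

Let $\calK=\cone\{(1,a),(1,b)\}\times\R$ and let $\gr(H)$ be the closure of
\[
\big\{\big((\rho,\rho\tau,\xi),(\rho\tau,\rho w,\rho u-\xi)\big)\ \big|\ \rho\geq0,\ (\tau,w,u)\in\calG,\ \xi\in\R\big\}.
\]
As $\calG$ is closed and $\tau,w$ are bounded on it, taking the closure only adds points of $\lin(\calK)\times\lin(\calK)$. In particular $H(0)\subseteq\lin(\calK)$. An eigenvector outside $\lin(\calK)$ has $\rho>0$, eigenvalue $\tau$ and $w=\tau^2$, so its eigenvalue lies in $S$. Conversely, $(1,s,j/(1+s))\in\calK$ is an eigenvector for each $s\in S_j$. Thus $\Sigma(H,\calK)=S$.

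Since $-x\in H(x)$ on $\lin(\calK)$, conditions \ref{A2} and \ref{A3} hold. The cone $\calK$ is generated by $\lin(\calK)$ and eigenvectors for $a$ and $b$, so it is weakly $H$ invariant. The pair $(H,\calK)$ therefore satisfies every requirement of admissibility other than \ref{A1}.
\end{example}

Finally, we prove the converse of the first part of Proposition~\ref{prop:EC}.

\begin{theorem}\label{thm:pairs}
Let $n\geq2$ and $S,S'\subseteq\R$. The following statements are equivalent.
\begin{enumerate}[label=\roman*.]
\item There is a closed convex process $H$ on $\R^n$, whose graph is not an $n$-dimensional subspace, with $\sigma(H)=S$ and $\sigma(H^-)=S'$.
\item The sets $S$ and $S'$ are closed and $S\cup S'=\R$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:EC}, i implies ii. Assume ii, and let first $n=2$. Identify $\R^2$ with $\C$ and use the coordinates $u=x-\mathrm iy$ and $v=x+\mathrm iy$ for $(x,y)\in\C^2$. Then
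\[
\calE_\lambda=\{(u,v)\mid v=\omega(\lambda)u\},\qquad\omega(\lambda):=\frac{1+\mathrm i\lambda}{1-\mathrm i\lambda}.
\]
The map $\omega$ is a homeomorphism from $\R$ onto the unit circle without $-1$. So $\omega(\R\setminus S)$ and $\omega(\R\setminus S')$ are disjoint open subsets of the circle. Every closed subset of the circle is the zero set of a nonnegative smooth function. Taking a difference of two such functions, we obtain a smooth $f$ that is positive exactly on $\omega(\R\setminus S)$ and negative exactly on $\omega(\R\setminus S')$.

Put $g(\theta)=1+\varepsilon f(\mathrm e^{\mathrm i\theta})$, with $\varepsilon>0$ so small that $g>0$ and $g+g''>0$. Define $\mu(\rho\,\mathrm e^{\mathrm i\theta})=\rho g(\theta)$ for $\rho\geq0$. Away from the origin, the Hessian of $\mu$ has eigenvalues $0$ and $(g+g'')/\rho$. Hence $\mu$ is convex on every line that misses the origin, and by continuity on all of $\C$. Being positively homogeneous, it has a Lipschitz constant $M$. By construction,
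\begin{equation}\label{eq:levels}
S=\{\lambda\mid\mu(\omega(\lambda))\leq1\},\qquad S'=\{\lambda\mid\mu(\omega(\lambda))\geq1\}.
\end{equation}
Define
\[
\gr(H):=\{(u,v)\mid\mu(v)+M\,|\operatorname{Im}u|\leq\operatorname{Re}u\}.
\]
This is a closed convex pointed cone. Its interior is nonempty and is given by the strict inequality.

Write $\omega=\omega(\lambda)$. If $(u,\omega u)$ is a nonzero point of $\gr(H)$, then $\operatorname{Re}u>0$ and
\[
(\operatorname{Re}u)\,\mu(\omega)=\mu(\omega\operatorname{Re}u)\leq\mu(\omega u)+M\,|\operatorname{Im}u|\leq\operatorname{Re}u.
\]
So $\mu(\omega)\leq1$. Conversely, if $\mu(\omega)\leq1$, then $(1,\omega)\in\gr(H)$. By \eqref{eq:levels}, $\sigma(H)=S$.

The same computation shows that $\calE_\lambda$ meets the interior of $\gr(H)$ if and only if $\mu(\omega)<1$. The surjective map $(x,y)\mapsto y-\lambda x$ has kernel $\calE_\lambda$ and sends the interior of $\gr(H)$ onto the interior of the convex cone $\im(H-\lambda I)$. Hence $\im(H-\lambda I)=\R^2$ if and only if $\mu(\omega)<1$. By the definition of the dual, $\lambda\in\sigma(H^-)$ if and only if $\im(H-\lambda I)$ lies in a half-space, that is, is not the whole space. By \eqref{eq:levels}, $\sigma(H^-)=S'$.

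For $n>2$, define $\widetilde H(x,x')$ on $\R^2\times\R^{n-2}$ to be $H(x)\times\R^{n-2}$ if $x'=0$ and to be empty otherwise. Then $\sigma(\widetilde H)=\sigma(H)$ and $\im(\widetilde H-\lambda I)=\im(H-\lambda I)\times\R^{n-2}$. So $\widetilde H$ has the required spectra, and its graph is not a subspace.
\end{proof}

The restriction $n\geq2$ cannot be removed. For $n=1$ we have $\sigma(H)=H(1)\cup(-H(-1))$, which has at most two components.

\end{document}
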